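\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}

\begin{document}

\title{A Spectral Conjugate Gradient Algorithm: Convergence without Bounded Level Sets and Sharp Rates for Smooth Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
In this paper, we study the spectral conjugate gradient algorithm of Wu, Wang and Zhang, for which $\liminf\|g_k\|=0$ is known when the level set is bounded and the gradient is Lipschitz continuous. We improve that theorem in two ways without changing the algorithm. First, we prove it under a weaker assumption, which allows unbounded level sets. It covers all convex, semialgebraic or o-minimally definable functions that are bounded below and have a uniformly continuous gradient. For definable functions with a Lipschitz gradient, the iteration complexity is polynomial. Second, for every $C^\infty$ function with a bounded level set, convex or not, we show that $\min_{i\le k}\|g_i\|=O(k^{-1+\delta})$ for all $\delta>0$. A \L{}ojasiewicz inequality gives a better exponent. Examples show that these exponents are sharp when the Armijo parameter is below $1/3$. The convergence theorems also hold for the PRP+ and HS+ methods under sufficient descent, and for the truncated Dai-Kou method.

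\section{Introduction}

This paper is concerned with the unconstrained problem
\begin{equation}
\min_{x\in\R^n} f(x),
\end{equation}
where $f$ is continuously differentiable on $\R^n$ with gradient $g$. A spectral conjugate gradient (CG) method takes the form
\begin{equation}\label{iter}
x_{k+1}=x_k+\alpha_kd_k,\qquad d_{k+1}=-\theta_{k+1}g_{k+1}+\beta_{k+1}d_k,\qquad d_0=-g_0 .
\end{equation}
We write $f_k=f(x_k)$, $g_k=g(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $S=\{x:f(x)\le f_0\}$. The classical methods have $\theta_{k+1}=1$. Among them are the Polak-Ribi\`ere-Polyak (PRP) and Hestenes-Stiefel (HS) methods, with
\[
\beta_{k+1}^{PRP}=\frac{g_{k+1}^Ty_k}{\|g_k\|^2},\qquad \beta_{k+1}^{HS}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}.
\]

Powell \cite{Powell} showed that the PRP method can fail on nonconvex functions. In 1992, Gilbert and Nocedal \cite{GN} analysed the versions PRP+ and HS+, which use the positive parts of these parameters. Assuming Wolfe steps and sufficient descent, they proved
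\begin{equation}\label{liminf}
\liminf_{k\to\infty}\|g_k\|=0
\end{equation}
when $S$ is bounded and $g$ is Lipschitz continuous near $S$. Their argument, based on the so-called Property (*), was adapted by Hager and Zhang \cite{HZ}. In 2013, Dai and Kou \cite{DK} applied it to a truncation of
\begin{equation}\label{betaDK}
\beta_{k+1}^{DK}=\frac{g_{k+1}^Ty_k}{d_k^Ty_k}-\frac{\|y_k\|^2\,g_{k+1}^Td_k}{(d_k^Ty_k)^2}.
\end{equation}

In 2017, Jian et al.\ \cite{Jian} added a spectral parameter to \eqref{betaDK} and treated uniformly convex functions. In 2023, Wu, Wang and Zhang \cite{WWZ} combined that method with a modified secant equation and a modified Wolfe line search. For the resulting algorithm, SCGMMWLS, they proved \eqref{liminf} under the two hypotheses on $f$ used by Gilbert and Nocedal \cite[Theorem 3.3]{WWZ}.

These theorems have two limitations. The first is the boundedness of $S$, which often fails in classification and robust regression. Dai et al.\ \cite{Dai} showed that it cannot simply be dropped for PRP-type methods. Diao \cite{Diao} recently gave a smooth planar example, with an unbounded level set, for a wide class of methods and all Wolfe constants.

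The second limitation is that no rate is given. The nonconvex complexity bounds in \cite{CR,Moh} rely on restarts, and \cite{LNZ} dispenses with Lipschitz continuity by capping $\beta_{k+1}$. Both devices control the angle between $d_k$ and $-g_k$. Rates derived from the \L{}ojasiewicz inequality, as in \cite{SU}, also use an angle condition. The rates in \cite{DG} concern unmodified CG methods, but require strong convexity and exact line searches.

We address both limitations for SCGMMWLS itself. Let $N(\eps)$ be the first index $k$ with $\|g_k\|<\eps$.
\begin{enumerate}
\item We prove \eqref{liminf} when $f$ is bounded below, and $g$ is uniformly continuous and has boundedly many oscillations along straight lines (Theorem \ref{thm:global}). This contains the theorem of \cite{WWZ}, and it covers convex and definable functions with unbounded level sets. For definable functions with a Lipschitz gradient, $N(\eps)$ is polynomial in $1/\eps$ (Theorem \ref{thm:poly}).
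\item If $S$ is bounded and $f\in C^\infty$, then $N(\eps)=O(\eps^{-1-\delta})$ for every $\delta>0$. With \L{}ojasiewicz exponent $\vartheta$, the exponent $1$ improves to $2-1/\vartheta$ (Theorem \ref{thm:rate}). In general neither exponent can be lowered (Theorem \ref{thm:lower}).
\end{enumerate}
To our knowledge, these results are new for PRP+, HS+ and the Dai-Kou method as well.

Section 2 recalls the algorithm and derives a scale-free form of Property (*). Section 3 contains the convergence theorems. Section 4 gives the examples, and Section 5 concludes.

\section{The spectral CG algorithm and its search directions}

\subsection{The modified secant equation and Wolfe line search}

Fix $0<\rho<\sigma<1$, $0<\eta\le\frac34$, $\tau\ge1$ and an integer $m\ge3$. Put $C=\frac{\sigma-\rho}{1-2\rho+\sigma}$. The modified secant vector of \cite{WWZ} is $z_k=y_k+t_ks_k$, where
\[
\mu_k=2(f_k-f_{k+1})+(g_k+g_{k+1})^Ts_k,\qquad
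t_k=\begin{cases}\frac{m}{m-2}\,\mu_k/\|s_k\|^2,&\mu_k>0,\\[2pt] C\mu_k/\|s_k\|^2,&\mu_k\le0.\end{cases}
\]
SCGMMWLS is the iteration \eqref{iter} with the following choices. The step size $\alpha_k>0$ satisfies
\begin{equation}\label{MW}
f_{k+1}\le f_k+\rho g_k^Ts_k,\qquad (g_{k+1}+\min\{t_k,0\}s_k)^Td_k\ge\sigma g_k^Td_k .
\end{equation}
The conjugate parameter is $\beta_{k+1}=\max\{\beta_{k+1}^L,\beta_{k+1}^R\}$, where
\[
\beta_{k+1}^L=\frac{g_{k+1}^Tz_k}{d_k^Tz_k}-\frac{\|z_k\|^2\,g_{k+1}^Td_k}{(d_k^Tz_k)^2},\qquad
\beta_{k+1}^R=\frac{g_k^Td_k}{\|d_k\|^2}.
\]
The spectral parameter $\theta_{k+1}$ equals
\[
\tilde\theta_{k+1}=\frac{s_k^Tg_{k+1}+\beta_{k+1}d_k^Tz_k}{g_{k+1}^Tz_k}
\]
if this number is defined and lies in $[\frac14+\eta,\tau]$, and equals $1$ otherwise.

A \emph{run} is any sequence produced in this way, whichever admissible step sizes are chosen. It stops only if $g_k=0$. The next lemma collects all that Section 3 needs about the algorithm. The existence of steps and the descent property follow \cite{Jian,WWZ}. We include their proofs because our hypotheses are weaker.

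\begin{lemma}\label{lem:basic}
Suppose $f$ is bounded below, and let $K_0=1/(\eta(1-\sigma)^2)$. Then SCGMMWLS is well defined, and
\begin{gather}
g_k^Td_k\le-\eta\|g_k\|^2,\qquad f_{k+1}\le f_k+\rho g_k^Ts_k,\qquad g_{k+1}^Td_k\ge\sigma g_k^Td_k,\label{C1}\\
0<\theta_{k+1}\le\tau,\qquad \frac{g_k^Td_k}{\|d_k\|^2}\le\beta_{k+1}\le K_0\frac{\|y_k\|(\|g_{k+1}\|+\|y_k\|)}{\|g_k\|^2}.\label{C2}
\end{gather}
\end{lemma}

\begin{proof}
The descent inequality holds for $k=0$. Assume it at index $k$, with $g_k\ne0$.

The function $\alpha\mapsto f(x_k+\alpha d_k)-\rho\alpha g_k^Td_k$ has negative slope at $0$ and tends to $+\infty$ as $\alpha\to\infty$. At its minimizer over $\alpha>0$, the first condition in \eqref{MW} holds and $g_{k+1}^Ts_k=\rho g_k^Ts_k$. Hence $\mu_k\ge(1-\rho)g_k^Ts_k$. Since $C(1-\rho)\le\sigma-\rho$, the second condition holds too. So admissible steps exist.

Any admissible step satisfies the last two inequalities in \eqref{C1}, as well as
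\begin{equation}\label{dz}
d_k^Tz_k\ge(1-\sigma)|g_k^Td_k|\ge(1-\sigma)\eta\|g_k\|^2 .
\end{equation}
Let $w$ be the component of $y_k$ orthogonal to $d_k$. Then $z_k=w+(d_k^Tz_k)d_k/\|d_k\|^2$. The contributions of the second summand to $\beta^L_{k+1}$ cancel, which leaves
\[
\beta_{k+1}^L=\frac{g_{k+1}^Tw-v\|w\|^2}{d_k^Tz_k},\qquad v=\frac{g_{k+1}^Td_k}{d_k^Tz_k}\ge-\frac{\sigma}{1-\sigma}.
\]
Together with $\|w\|\le\|y_k\|$, \eqref{dz} and $\beta^R_{k+1}<0$, this gives \eqref{C2}.

Finally, $\beta^L_{k+1}g_{k+1}^Td_k=vg_{k+1}^Tw-v^2\|w\|^2\le\frac14\|g_{k+1}\|^2$. The same upper bound holds for $\beta_{k+1}g_{k+1}^Td_k$, because $\beta_{k+1}$ lies between $0$ and $\beta^L_{k+1}$. As $\theta_{k+1}\ge\frac14+\eta$, the descent inequality holds at index $k+1$.
\end{proof}

\begin{remark}\label{rem:other}
All results of Section 3 hold for any iteration \eqref{iter} satisfying \eqref{C1} and \eqref{C2}. For PRP+ and HS+, \eqref{C1} is the hypothesis of \cite{GN}, and \eqref{C2} follows from it. The truncated Dai-Kou method with Wolfe steps has
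\[
\beta_{k+1}=\max\{\beta^{DK}_{k+1},\ \eta'g_{k+1}^Td_k/\|d_k\|^2\},\qquad 0\le\eta'<1.
\]
It satisfies both conditions with $\eta=\min\{\frac34,1-\eta'\}$. To see this, use the proof above with $z_k=y_k$, together with $g_{k+1}^Td_k/\|d_k\|^2\le\|y_k\|/(\eta\|g_k\|)$ and $\|g_k\|\le\|g_{k+1}\|+\|y_k\|$.
\end{remark}

\subsection{A scale-free form of Property (*)}

As long as the gradients are nonzero, put
\[
G_k=\|g_k\|,\quad \ell_k=\|s_k\|,\quad u_k=\frac{d_k}{\|d_k\|},\quad a_k=-g_k^Tu_k,\quad b_k=\frac{G_k^2}{\|d_k\|},\quad r_k=\frac{\|y_k\|}{G_{k+1}}.
\]
Then $b_0=G_0$, and \eqref{C1} gives
\begin{equation}\label{ab}
\eta b_k\le a_k\le G_k,\qquad (1-\sigma)a_k\le\|y_k\|,\qquad \rho\eta b_k\ell_k\le\rho a_k\ell_k\le f_k-f_{k+1}.
\end{equation}
The second estimate below is the turning estimate of \cite{GN}, with $\beta_{k+1}$ split as in \cite{HZ}.

\begin{lemma}\label{lem:two}
With $K=(1+\tau)K_0$,
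\begin{equation}\label{two}
b_k\le Kr_k(1+r_k)\,b_{k+1},\qquad \|u_{k+1}-u_k\|\le\frac{2(\tau G_{k+1}+a_k)}{G_{k+1}^2}\,b_{k+1}.
\end{equation}
\end{lemma}

\begin{proof}
Write $d_{k+1}=v+\beta^+d_k$ with $\beta^+=\max\{\beta_{k+1},0\}$. By \eqref{C2}, $\|v\|\le\tau G_{k+1}+a_k$. Using \eqref{C2} and \eqref{ab}, we obtain
\[
\frac{b_k}{b_{k+1}}=\frac{b_k\|d_{k+1}\|}{G_{k+1}^2}
\le\frac{b_k}{G_{k+1}}\Big(\tau+\frac{a_k}{G_{k+1}}\Big)+\frac{\beta^+G_k^2}{G_{k+1}^2}\le(\tau+1)K_0r_k(1+r_k).
\]
Next, $u_{k+1}=v/\|d_{k+1}\|+cu_k$ with $c\ge0$. Taking norms gives $|1-c|\le\|v\|/\|d_{k+1}\|$. Hence $\|u_{k+1}-u_k\|\le2\|v\|/\|d_{k+1}\|$.
\end{proof}

Let $\kappa=1/(4K)<1$. We call step $k$, from $x_k$ to $x_{k+1}$, \emph{active} if $r_k>\kappa$. By \eqref{two},
\begin{equation}\label{double}
b_{k+1}\ge2b_k\quad\text{whenever step $k$ is not active.}
\end{equation}

\section{The analysis of convergence}

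The proofs in this section share one idea. The numbers $b_k$ are bounded, so \eqref{double} forces active steps to occur frequently. On the other hand, steps that decrease $f$ very little stay close to a straight line, and along a line the gradient can change substantially only a limited number of times.

\subsection{Global convergence without a bounded level set}

Let $\Omega=\{x:\operatorname{dist}(x,S)\le1\}$.

\begin{assum}\label{ass}
(1) $f$ is bounded below.\\
(2) $g$ is uniformly continuous on $\Omega$.\\
(3) For each $\delta>0$ there is an integer $V(\delta)$ with the following property. Whenever finitely many points $\bar x_0,\dots,\bar x_J\in\Omega$ lie in this order on a straight line, at most $V(\delta)$ indices $j$ satisfy $\|g(\bar x_{j+1})-g(\bar x_j)\|\ge\delta$.
\end{assum}

We call such indices \emph{$\delta$-jumps}. Parts (1) and (2) imply that $g$ is bounded on $\Omega$. Indeed, there is $c_0$ such that $\|g(x')-g(x)\|\le c_0$ for $x\in S$ and $\|x'-x\|\le1$. A step of unit length from $x\in S$ along $-g(x)$ shows that $\inf f\le f_0-\|g(x)\|+c_0$. Thus, for some $\gamma>0$,
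\[
\|g(x)\|\le\gamma,\qquad f(x)\le f_0+\gamma\qquad(x\in\Omega).
\]
By \eqref{ab} and \eqref{two},
\begin{equation}\label{B}
b_k\le\frac\gamma\eta,\qquad b_k\le Bb_{k+1}\ \text{ if }G_{k+1}\ge\eps,\qquad\text{where } B=K\frac{2\gamma}\eps\Big(1+\frac{2\gamma}\eps\Big).
\end{equation}

By \emph{definable} we mean definable in an o-minimal expansion of the real field \cite{vdD}. Semialgebraic functions are definable. So are the functions built from them, $\exp$ and $\log$ by arithmetic operations and composition \cite{Wilkie}. If $f$ is definable, so is $g$. The monotonicity and uniform finiteness theorems \cite[Chapter 3]{vdD} then give the following fact.
\begin{itemize}
\item[(M)] There is an integer $m_0$ such that every straight line splits into at most $m_0$ intervals, on each of which all coordinates of $g$ are monotone.
\end{itemize}

\begin{lemma}\label{lem:classes}
Suppose $f$ is bounded below. Assumption \ref{ass} holds in each of these cases:\\
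(a) $S$ is bounded;\\
(b) $f$ is definable and $g$ is uniformly continuous on $\Omega$;\\
(c) $f$ is convex and $g$ is uniformly continuous on $\R^n$.
\end{lemma}

\begin{proof}
(a) The set $\Omega$ is compact, so (2) holds. Every $\delta$-jump therefore spans a distance of at least some $h(\delta)>0$, and there are at most $\operatorname{diam}\Omega/h(\delta)$ of them.

(b) Use (M). Fewer than $m_0$ pairs $\bar x_j,\bar x_{j+1}$ lie in different intervals. Within one interval, the sum of $\|g(\bar x_{j+1})-g(\bar x_j)\|$ is at most $2n\gamma$. So there are at most $m_0(1+2n\gamma/\delta)$ jumps.

(c) Choose $h>0$ such that $g$ varies by at most $\delta/2$ over distance $h$. Suppose $\|g(x)-g(x')\|\ge\delta$. The function $f(\cdot)-g(x')^T(\cdot)$ is minimized at $x'$, and a steepest descent step of length $h$ from $x$ lowers it by at least $h\delta/2$. Hence
\[
f(x)-f(x')-g(x')^T(x-x')\ge h\delta/2 .
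\]
Let $u$ be the direction of the line, so that $g(\bar x_j)^Tu$ is nondecreasing in $j$. A jump with $g(\bar x_{j+1})^Tu\le0$ lowers $f$ by at least $h\delta/2$, and a jump with $g(\bar x_j)^Tu\ge0$ raises it by at least $h\delta/2$. At most one jump is of neither kind. The values $f(\bar x_j)$ first decrease and then increase, and they lie in $[\inf f,f_0+\gamma]$. So there are at most $1+4(f_0+\gamma-\inf f)/(h\delta)$ jumps.
\end{proof}

\begin{lemma}\label{lem:straight}
Suppose Assumption \ref{ass} holds. Let $G_i\ge\eps$ for $k\le i\le k+j$, and let $b_l\le\Gamma b_i$ for $k\le l\le i<k+j$. Then the collinear points $\bar x_i=x_k+(\ell_k+\dots+\ell_{i-1})u_k$ satisfy
\[
\|x_i-\bar x_i\|\le\frac{2(\tau+1)\gamma j\Gamma}{\rho\eta\eps^2}\,(f_k-f_{k+j}),\qquad k\le i\le k+j .
\]
\end{lemma}

\begin{proof}
For $k\le i<k+j$, \eqref{two} gives
\[
\|u_i-u_k\|\le\frac{2(\tau+1)\gamma}{\eps^2}\sum_{l=k+1}^ib_l\le\frac{2(\tau+1)\gamma j\Gamma}{\eps^2}\,b_i .
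\]
Insert this in $x_i-\bar x_i=\sum_{l=k}^{i-1}\ell_l(u_l-u_k)$ and use the last relation in \eqref{ab}.
\end{proof}

\begin{theorem}\label{thm:global}
Suppose Assumption \ref{ass} holds. Then every run of SCGMMWLS either stops at a stationary point or satisfies $\liminf_{k\to\infty}\|g_k\|=0$. In particular, this is true in each case of Lemma \ref{lem:classes}.
\end{theorem}

\begin{proof}
Otherwise there is $\eps>0$ with $G_k\ge\eps$ for all $k$. Let $V=V(\kappa\eps/2)$, and fix $J$ such that $2^{J-V}B^{-V}\ge2$.

By \eqref{B}, Lemma \ref{lem:straight} applies for every $k$ with $j=J$ and $\Gamma=B^J$. Moreover, $f_k-f_{k+J}\to0$. So for all large $k$, the points $\bar x_k,\dots,\bar x_{k+J}$ lie in $\Omega$ and satisfy $\|g(\bar x_i)-g_i\|\le\kappa\eps/4$.

An active step has $\|y_i\|>\kappa\eps$, so it produces a $(\kappa\eps/2)$-jump. Thus at most $V$ of the steps $k,\dots,k+J-1$ are active. By \eqref{double} and \eqref{B},
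\[
b_{k+J}\ge2^{J-V}B^{-V}b_k\ge2b_k
\]
for all large $k$. This contradicts $0<b_k\le\gamma/\eta$.
\end{proof}

\begin{remark}\label{rem:apps}
Case (a) contains \cite[Theorem 3.3]{WWZ} and needs no Lipschitz condition. Case (b) includes linear regression with the loss $t^2/(1+t^2)$ or Tukey's loss, least squares with a sigmoid link, and logistic regression with the penalty $\sum_j x_j^2/(1+x_j^2)$. These problems are nonconvex in general, and their level sets can be unbounded.
\end{remark}

\subsection{A polynomial bound for definable functions}

To count iterations, we measure changes of the gradient relative to its size.

\begin{lemma}\label{lem:log}
If $v_0,\dots,v_J$ is a monotone sequence in $[-\gamma,\gamma]$ and $E>0$, then
\[
\sum_{j=0}^{J-1}\log\Big(1+\frac{|v_{j+1}-v_j|}{E+|v_{j+1}|}\Big)\le2\log\Big(1+\frac\gamma E\Big).
\]
\end{lemma}

\begin{proof}
Since $|v|\le|v_{j+1}|+|v-v_{j+1}|$, the $j$th term is at most the integral of $1/(E+|v|)$ over the interval between $v_j$ and $v_{j+1}$. These intervals do not overlap.
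\end{proof}

\begin{theorem}\label{thm:poly}
Suppose $f$ is definable and bounded below, and $g$ is Lipschitz continuous on $\Omega$. Then there is $c>0$ such that $N(\eps)=O(\eps^{-c})$ as $\eps\to0$, uniformly over all runs from $x_0$. The set $S$ may be unbounded.
\end{theorem}

\begin{proof}
Let $L>0$ be a Lipschitz constant. Let $\eps$ be small, and suppose $G_k\ge\eps$ for $0\le k\le N$. All indices below are at most $N$.

We first show that there is a constant $c_1>0$ with the following property. If $x_l,\dots,x_i$ are within distance $\kappa\eps/(4L)$ of points $\bar x_l,\dots,\bar x_i$ lying in order on a line, then
\begin{equation}\label{grow}
b_i\ge2^{i-l}\eps^{c_1}b_l .
\end{equation}
Put $\bar r_j=\|g(\bar x_{j+1})-g(\bar x_j)\|/(\eps+\|g(\bar x_{j+1})\|)$. The function $\log(1+\cdot)$ is subadditive, so Lemma \ref{lem:log} can be applied coordinate by coordinate on each interval of (M). Fewer than $m_0$ terms join different intervals. Therefore
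\[
\sum_{j=l}^{i-1}\log(1+\bar r_j)\le m_0(2n+1)\log(1+2\gamma/\eps).
\]
If step $j$ is active, the numerator of $\bar r_j$ is at least $\|y_j\|/2$ and its denominator is at most $3G_{j+1}$. Hence $\bar r_j\ge r_j/6$. Choose $c_2>0$ such that $2Kr(1+r)\le(1+r/6)^{c_2}$ for all $r\ge\kappa$. By \eqref{two} and \eqref{double}, every step satisfies $2b_j/b_{j+1}\le(1+\bar r_j)^{c_2}$. Multiplying these inequalities proves \eqref{grow}.

Let $J=\lceil1+c_1\log_2(1/\eps)\rceil$, and suppose $f_k-f_{k+J}\le\eps^{c_1+4}$. We claim that, for $j=0,\dots,J$, inequality \eqref{grow} holds whenever $k\le l\le i\le k+j$. This is trivial for $j=0$. If it holds for $j-1$, then Lemma \ref{lem:straight} applies with $\Gamma=\eps^{-c_1}$. It places $x_k,\dots,x_{k+j}$ within $O(J\eps^2)$ of ordered collinear points. This distance is below $\kappa\eps/(4L)$ for small $\eps$, so the claim holds for $j$. In particular, $b_{k+J}\ge2b_k$.

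Divide the steps into $\lfloor N/J\rfloor$ complete blocks of length $J$. Let $P_1$ of the blocks decrease $f$ by at most $\eps^{c_1+4}$, and let $P_2$ be the number of the others. Then
\[
P_2\le(f_0-\inf f)\eps^{-c_1-4},\qquad 2^{P_1}B^{-JP_2}\eps\le\gamma/\eta,
\]
where the second inequality uses $b_0\ge\eps$ and \eqref{B}. Hence $N\le J(P_1+P_2+1)=O(\eps^{-c_1-4}\log^3(1/\eps))$.
\end{proof}

\subsection{The rate of convergence for smooth functions}

In this subsection, $S$ is bounded with diameter $D$, and $f\in C^{p+1}(\R^n)$ for an integer $p\ge2$. Let $L\ge1$ bound the norms of the derivatives of $f$ of orders $1,\dots,p+1$ on a ball that contains all points within distance $2D+1$ of $S$.

Fix an integer $J\ge1$, and put
\[
R=\eps^{-1/J},\qquad\Lambda=\log(1/\eps).
\]
Suppose $G_k\ge\eps$ for $0\le k\le N$. The constants below, and the meaning of ``small $\eps$'', may depend on $f,x_0,p,J$ and the parameters of the algorithm. They do not depend on $\eps$, $N$ or the run.

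For $0\le i\le j\le N$, the index interval $[i,j]$ consists of the steps $i,\dots,j-1$. We call it \emph{quiet} if
\begin{equation}\label{quiet}
f_i-f_j\le\frac{E^2}{R^2},\qquad\text{where } E=\min_{i\le k\le j}G_k .
\end{equation}
The next lemma takes the place of an angle condition.

\begin{lemma}\label{lem:quiet}
For small $\eps$, a quiet interval contains at most $R^2\eps^{-1/p}$ active steps.
\end{lemma}

\begin{proof}
We ignore the steps after the last active one.

\emph{Step 1: the directions turn little.} By \eqref{ab}, $\|y_k\|\le L\ell_k$ and \eqref{quiet}, each step of the interval satisfies
\[
a_k^2\le\frac{La_k\ell_k}{1-\sigma}\le\frac{LE^2}{\rho(1-\sigma)R^2}\le E^2 .
\]
So \eqref{two} gives $\|u_{k+1}-u_k\|\le2(\tau+1)b_{k+1}/E$.

Call consecutive steps $k',\dots,k''$ of the interval a \emph{$\lambda$-string} if step $k''$ is active and all active steps among them have length at least $\lambda$. By \eqref{double}, the sum of $b_k$ over a string is at most twice the sum over its active steps. Hence
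\[
\sum_{k=k'}^{k''}b_k\le\frac2\lambda\sum_{k=k'}^{k''}b_k\ell_k\le\frac{2E^2}{\rho\eta\lambda R^2}.
\]
With $c_3=4(\tau+1)/(\rho\eta)$, it follows that
\begin{equation}\label{turn}
\|u_k-u_{k'}\|\le\frac{c_3E}{\lambda R^2},\qquad k'\le k\le k''.
\end{equation}

Every active step has length at least $\lambda_0=\kappa E/L$, so all the steps under consideration form one $\lambda_0$-string. For small $\eps$, \eqref{turn} gives $u_k^Tu_i\ge\frac12$. Since the iterates lie in $S$, the total length of these steps is at most $2D$.

\emph{Step 2: active steps of comparable length.} Let $h=(\eps/R^2)^{1/p}$. Let $A(\lambda)$ be the number of active steps shorter than $\lambda$, and put $X(\lambda)=A(\lambda)+1+2D/h$. We claim that
\begin{equation}\label{rec}
X(R\lambda)\le c_4\Lambda X(\lambda),\qquad\lambda_0\le\lambda\le h,
\end{equation}
for a constant $c_4$. Call an active step \emph{medium} if its length lies in $[\lambda,R\lambda)$. It suffices to show that there are $O(\Lambda X(\lambda))$ medium steps.

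Delete the active steps shorter than $\lambda$. The remaining active steps lie in at most $A(\lambda)+1$ disjoint $\lambda$-strings. Parametrize the polygonal path of each string by arc length, as $x(t)$ with $x(0)=x_{k'}$. Divide the parameter ranges into cells of length at most $h$, using at most $X(\lambda)$ cells in total.

Fix a coordinate of $g$. Let $\psi(t)$ be its value at $x(t)$, and let $\bar\psi(t)$ be its value at $x_{k'}+tu_{k'}$. The velocities of these two paths differ by at most the right-hand side of \eqref{turn}, and their positions by at most $2D$ times that amount. Away from the vertices, we therefore have
\[
|\psi'-\bar\psi'|\le L(1+2D)\frac{c_3E}{\lambda R^2}.
\]
On each cell, Taylor's theorem gives a polynomial $Q$ of degree at most $p-2$ with
\[
|\bar\psi'-Q|\le Lh^{p-1}=\frac{L\eps}{hR^2}\le\frac{LE}{\lambda R^2}.
\]
Thus $|\psi'-Q|\le e$, where $e=c_5E/(\lambda R^2)$ and $c_5=L(1+2D)c_3+L$.

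Cut the cell at the solutions of $Q=\pm e$, making no cut if $Q$ is constant. This gives at most $2p$ pieces. On each piece, either $\psi$ is monotone or $|\psi'|\le2e$.

Along every medium step $k$, some coordinate of $g$ changes by more than $\kappa G_{k+1}/\sqrt n$. We count the medium steps for which the fixed coordinate does so.
\begin{itemize}
\item A step that is not contained in one piece has an endpoint of a piece in its interior. There are at most $2pX(\lambda)$ such steps.
\item In a piece with $|\psi'|\le2e$, a medium step changes $\psi$ by at most $2eR\lambda=2c_5E/R$. For small $\eps$ this is less than $\kappa E/\sqrt n$, so no such step is counted.
\item In a piece where $\psi$ is monotone, apply Lemma \ref{lem:log} to the values of $\psi$ at the vertices. Each counted step contributes at least $\log(1+\kappa/(2\sqrt n))$ to the sum. So the piece contains $O(\Lambda)$ such steps.
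\end{itemize}
Summing over the pieces and the $n$ coordinates proves \eqref{rec}.

\emph{Step 3: all lengths.} Let $l\ge0$ be the least integer with $R^l\lambda_0>h$. For small $\eps$ we have $R^{J+1}\lambda_0\ge\kappa R/L>1\ge h$, so $l\le J+1$. At most $2D/h$ steps are longer than $h$, and $A(\lambda_0)=0$. By \eqref{rec}, the number of active steps is therefore at most
\[
X(R^l\lambda_0)\le(c_4\Lambda)^{J+1}(1+2D/h).
\]
Since $1/h\le R\eps^{-1/p}$ and $\Lambda^{J+1}=o(R)$, the lemma follows.
\end{proof}

We next bound the number of quiet intervals needed to cover the run. Consider the set of near-critical values
\[
W(E)=\{f(x):x\in S,\ \|g(x)\|\le E\},
\]
and let $M(E)$ be the least number of closed intervals of length $E^2$ that cover it.

\begin{lemma}\label{lem:count}
Suppose $M(E)=O(E^{-\nu})$ as $E\to0$, where $\nu\ge0$. Then $N(\eps)=O(\eps^{-\nu-1/p-\delta})$ for every $\delta>0$.
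\end{lemma}

\begin{proof}
Let $A$ be the number of active steps among $0,\dots,N-1$. By \eqref{double} and \eqref{B}, $2^{N-A}B^{-A}\eps\le\gamma/\eta$. Hence $N=O(\Lambda(A+1))$.

Put $i_0=0$, and let $i_{l+1}$ be the least $j\in(i_l,N]$ for which $[i_l,j]$ is not quiet. Suppose this process ends with $i_P$. The intervals $[i_l,i_{l+1}-1]$ and $[i_P,N]$ are quiet, so Lemma \ref{lem:quiet} gives
\[
A\le(P+1)(1+R^2\eps^{-1/p}).
\]

For $l<P$, let $E_l\in[\eps,\gamma]$ be the minimum of $G_k$ over $i_l\le k\le i_{l+1}$. The real intervals $I_l=[f_{i_{l+1}},f_{i_l}]$ have disjoint interiors. Fix $E\in\{\eps,2\eps,4\eps,\dots\}$, and consider those $l$ with $E/2<E_l\le E$. Each such $I_l$ meets $W(E)$ and is longer than $E^2/(4R^2)$. An interval of length $E^2$ meets at most $4R^2+2$ of them. So there are at most $(4R^2+2)M(E)$ such indices $l$.

Only $O(\Lambda)$ values of $E$ occur, and $M(E)=O(\eps^{-\nu})$ for all of them. Thus $P=O(\Lambda R^2\eps^{-\nu})$, and
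\[
N=O(\Lambda^2R^4\eps^{-\nu-1/p})=O(\eps^{-\nu-1/p-5/J}).
\]
It remains to take $J\ge5/\delta$.
\end{proof}

To estimate $M(E)$, we use Yomdin's quantitative Sard theorem for polynomials.

\begin{lemma}[\cite{Yomdin}; see also {\cite[Chapter 1]{YC}}]\label{lem:yomdin}
Let $Q$ be a polynomial of degree at most $p$ on $\R^n$, let $U$ be a ball of radius $h$, and let $E>0$. Then $\{Q(x):x\in U,\ \|\nabla Q(x)\|\le E\}$ can be covered by $c(n,p)$ intervals of length $Eh$, where $c(n,p)$ depends only on $n$ and $p$.
\end{lemma}

We say that $f$ has \emph{\L{}ojasiewicz exponent} $\vartheta\in[\frac12,1)$ on $S$ if every stationary point $x^*\in S$ has a neighborhood in which $|f(x)-f(x^*)|^\vartheta\le c\|g(x)\|$ for some constant $c$. Since $S$ is compact, every real analytic function has such an exponent \cite{Loj}.

\begin{theorem}\label{thm:rate}
Suppose $S$ is bounded, and let $\delta>0$. The following bounds hold uniformly over all runs of SCGMMWLS from $x_0$.\\
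(1) If $f\in C^{p+1}$ with $p\ge2$, then $N(\eps)=O(\eps^{-\min\{1+n/p,\ 2+1/p\}-\delta})$.\\
(2) If $f\in C^\infty$, then
\[
N(\eps)=O(\eps^{-1-\delta}),\qquad\min_{i\le k}\|g_i\|=O(k^{-1+\delta}).
\]
(3) If $f\in C^\infty$ has \L{}ojasiewicz exponent $\vartheta$ on $S$, then $N(\eps)=O(\eps^{-(2-1/\vartheta)-\delta})$. In particular, if $f$ is real analytic, then $\min_{i\le k}\|g_i\|=O(k^{-1-c})$ for some $c>0$.
\end{theorem}

\begin{proof}
(1) Since $f(S)$ is bounded, Lemma \ref{lem:count} applies with $\nu=2$.

For the other bound we follow \cite{Yomdin}. Let $E\le1$. Cover $S$ by $O(E^{-n/p})$ balls of radius $E^{1/p}$ with centers in $S$. On each ball, the Taylor polynomial $Q$ of $f$ of degree $p$ satisfies
\[
\|g-\nabla Q\|\le LE,\qquad|f-Q|\le LE^{1+1/p}.
\]
By Lemma \ref{lem:yomdin}, the part of $W(E)$ coming from this ball is covered by $O(1)$ intervals of length $O(E^{1+1/p})$. It is therefore covered by $O(E^{-1+1/p})$ intervals of length $E^2$. So Lemma \ref{lem:count} also applies with $\nu=1+(n-1)/p$.

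(2) Apply (1) with $p$ large and with a smaller $\delta$.

(3) Finitely many open \L{}ojasiewicz neighborhoods cover the stationary points in $S$, and $\|g\|$ is bounded away from zero on the rest of $S$. For small $E$, the set $W(E)$ is thus contained in a fixed number of intervals of length $O(E^{1/\vartheta})$. Apply Lemma \ref{lem:count} with $\nu=2-1/\vartheta<1$ and $p$ large.
\end{proof}

\section{Examples}

\subsection{The condition on oscillations cannot be omitted}

We use the planar orbit of Diao \cite{Diao}, with function values chosen so that $\mu_k=0$. Let $\rho\le\frac12$, and identify $\R^2$ with $\mathbb C$. Put
\[
\varphi_k=\frac{\pi}{2^{k+1}},\quad u_k=e^{\mathrm i(-1)^k\varphi_k/3}\quad(k\ge-1),\qquad g_k=-(-1)^k\,\mathrm i\,u_{k-1}\quad(k\ge0).
\]
Then $u_k=\cos\varphi_k\,u_{k-1}-\sin\varphi_k\,g_k$. Consequently,
\[
u_0=-g_0,\qquad g_k^Tu_k=-\sin\varphi_k,\qquad g_{k+1}^Tu_k=0,\qquad g_{k+1}^Tg_k=-\cos\varphi_k .
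\]
Let $x_0=0$, $x_{k+1}=x_k+u_k$ and $f_k=\frac12\sum_{j\ge k}\sin\varphi_j$. Take a $C^\infty$ function $\chi$ that equals $1$ near $0$ and vanishes outside the disc of radius $\frac14$. Define
\[
f(x)=\sum_{k\ge0}\chi(x-x_k)\big(f_k+g_k^T(x-x_k)\big).
\]
The supports are disjoint because $\operatorname{Re}u_k\ge\sqrt3/2$ for $k\ge0$. So $f$ and each of its derivatives are bounded.

Suppose $d_k=u_k/\sin\varphi_k$, as is the case for $k=0$. The step $s_k=u_k$ has $\mu_k=0$ and satisfies \eqref{MW}. It gives $\beta_{k+1}=1+\cos\varphi_k$ and $\theta_{k+1}=1$, so
\[
d_{k+1}=-g_{k+1}+\cot\varphi_{k+1}\,u_k=u_{k+1}/\sin\varphi_{k+1}.
\]
This is a run with $\|g_k\|=1$ for all $k$, although parts (1) and (2) of Assumption \ref{ass} hold.

\subsection{The exponents cannot be improved}

Here we assume $\rho<\frac13$, which includes the value $\rho=0.18$ used in \cite{WWZ}. The other parameters are arbitrary. We construct runs that zigzag slowly along a flat valley.

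\begin{lemma}\label{lem:zigzag}
Let $f(\xi,\zeta)=H(\xi)+\frac12\zeta^2$, where $H\in C^2(\R)$, $H'(0)=H''(0)=0$ and $H'(\xi)<0$ for $\xi<0$. There is $T>0$ such that, for every $\xi_0<0$ close enough to $0$, there are a number $\zeta_0$ and a run $x_k=(\xi_k,\zeta_k)$ of SCGMMWLS with
\begin{equation}\label{slow}
\xi_k<\xi_{k+1}\le\xi_k+T|H'(\xi_k)|<0,\qquad k\ge0.
\end{equation}
\end{lemma}

\begin{proof}
The algorithm has two invariances, both immediate from its formulas. If $d_k$ is multiplied by a positive number while $s_k$ is kept, then \eqref{MW} and $d_{k+1}$ do not change. Also, the algorithm commutes with translations, and with scaling $x$ by $h>0$ and $f$ by $h^2$.

\emph{Step 1: a model problem.} Let $F(\xi,\zeta)=-\xi+\frac12\zeta^2$. Consider a step $\alpha d$ with $d=(1,-q)$, $q\ne0$, from the ordinate $\zeta$ to $\zeta_+=\zeta-\alpha q$. Put
\[
v=-g^Td=1+q\zeta,\qquad w=g_+^Td=-(1+q\zeta_+).
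\]
Call the step \emph{regular} if $0<w<(1-2\rho)v$. Then $\alpha=(v+w)/q^2>0$, $\mu=0$, and $F$ decreases by $\alpha(v-w)/2>\rho\alpha v$. So both conditions in \eqref{MW} hold strictly. Moreover, $z=(0,-\alpha q)$ and $g_+^Tz=\alpha(1+w)>0$. Direct substitution gives $\beta=q^{-2}$ and $\tilde\theta=1$. The next direction is a positive multiple of $(1,-q_+)$, where
\begin{equation}\label{model}
q_+=\frac{q(1+q\zeta_+)}{1+q^2}=-\frac{qw}{1+q^2},\qquad v_+=1+q_+\zeta_+=1+\frac{w(1+w)}{1+q^2}.
\end{equation}

Fix $\omega\in(\frac13,1-2\rho)$ and $\bar q_0>0$ with $1+\bar q_0^2<3\omega$. Start at $\bar\zeta_0=\bar q_0$, so that $(1,-\bar q_0)$ is the negative gradient. At each iteration, take the regular step with
\[
w=\min\{\omega v,\ 1+q^2\}.
\]
By \eqref{model}, $|q|$ never increases. While $w=\omega v$, we have
\[
v_+\ge\frac{1+\omega v+\omega^2v^2}{1+\bar q_0^2}\ge\frac{3\omega}{1+\bar q_0^2}\,v,
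\]
so $v$ grows geometrically. Hence $w=1+q^2$ at some iteration. Then $q_+=-q$, $\zeta_+=-(2+q^2)/q$ and $v_+=3+q^2$. Since $\omega v_+>1+q^2$, the same choice of $w$ is made from then on. The resulting orbit $(\bar\zeta_k,\bar q_k)$ is eventually $2$-periodic, so it contains only finitely many different steps.

\emph{Step 2: following the model orbit.} Let $h_k=|H'(\xi_k)|$. As $\xi_k\to0^-$, the rescaled function
\begin{equation}\label{rescale}
(\xi,\zeta)\mapsto h_k^{-2}\big(f(\xi_k+h_k\xi,\,h_k\zeta)-H(\xi_k)\big)
\end{equation}
tends to $F$ in $C^1$ on bounded sets, because $H''(0)=0$.

Describe the run on $f$ by the state $(Z_k,q_k)$, where $Z_k=\zeta_k/h_k$ and $d_k$ is a positive multiple of $(1,-q_k)$. Start with $Z_0=q_0=\bar q_0$. Choose the step so that $\zeta_{k+1}=h_kZ'$, where $Z'$ solves
\[
\frac{q_k(1+q_kZ')}{1+q_k^2}=\bar q_{k+1}.
\]
The number $Z'$ does not depend on $Z_k$, and it equals $\bar\zeta_{k+1}$ if $q_k=\bar q_k$. So we can choose first $\delta_1>0$ and then $\delta_2>0$, both independent of $k$, with the following property. For every state in the box
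\[
|Z_k-\bar\zeta_k|\le\delta_1,\qquad|q_k-\bar q_k|\le\delta_2,
\]
the step from $Z_k$ to $Z'$ is regular for $F$, and $|Z'-\bar\zeta_{k+1}|\le\delta_1/2$. On these finitely many compact boxes, the step size $\alpha$ is bounded by a number $T$. By \eqref{model}, the new slope for $F$ is exactly $\bar q_{k+1}$.

Now replace $F$ by \eqref{rescale}. As $\xi_k\to0^-$, we have $h_{k+1}/h_k\to1$, and the quantities $\mu,z,\beta,\tilde\theta$ tend to their model values, uniformly on the boxes. Since $\theta\in\{\tilde\theta,1\}$, also $\theta\to1$. Hence, if $\xi_k$ is close enough to $0$, the step satisfies \eqref{MW} and $(Z_{k+1},q_{k+1})$ lies in the next box. Finally, $\xi_{k+1}=\xi_k+\alpha h_k$ and $h_k=o(|\xi_k|)$, which gives \eqref{slow}. As $\xi_{k+1}$ is closer to $0$ than $\xi_k$, the induction continues.
\end{proof}

\begin{theorem}\label{thm:lower}
Suppose $\rho<\frac13$.\\
(1) There are a convex coercive function $f\in C^\infty(\R^2)$, a run of SCGMMWLS and a constant $c>0$ such that $\|g_k\|\ge c/(k\log^2k)$ for all $k\ge2$.\\
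(2) Let $r\ge4$ be an even integer. The polynomial $f=\xi^r/r+\zeta^2/2$ has \L{}ojasiewicz exponent $\vartheta=1-1/r$, and some run satisfies $N(\eps)\ge c\,\eps^{-(2-1/\vartheta)}$ for a constant $c>0$ and all small $\eps$.
\end{theorem}

\begin{proof}
We use Lemma \ref{lem:zigzag} with $|\xi_0|$ small. Note that $\|g_k\|\ge h_k=|H'(\xi_k)|$.

(1) Let $H(\xi)=\int_0^{|\xi|}e^{-1/t}\,dt$. Then $H''=|H'|\log^2|H'|$ for $\xi\ne0$, and $H''$ increases with $|\xi|$ for $|\xi|\le\frac12$. By \eqref{slow},
\[
h_{k+1}\ge h_k(1-Th_k\log^2h_k),\qquad\text{so}\qquad\frac1{h_{k+1}}\le\frac1{h_k}+2T\log^2h_k .
\]
Since $h_k$ decreases, $1/h_k\le1/h_0+2Tk\log^2h_k$. This gives first $\log(1/h_k)=O(\log k)$, and then $1/h_k=O(k\log^2k)$.

(2) Near the origin, $f^{1-1/r}\le|\xi|^{r-1}+|\zeta|\le2\|g\|$. By \eqref{slow}, $|\xi_{k+1}|\ge|\xi_k|(1-T|\xi_k|^{r-2})$, so the sequence $|\xi_k|^{2-r}$ has bounded increments. Thus
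\[
\|g_k\|\ge|\xi_k|^{r-1}\ge c'(k+1)^{-(r-1)/(r-2)}
\]
for some $c'>0$. The claim follows because $(r-2)/(r-1)=2-1/\vartheta$.
\end{proof}

\section{Conclusions}

In this paper, the global convergence theorem for SCGMMWLS has been strengthened in both its hypotheses and its conclusion. The bounded level set can be replaced by a bound on the oscillation of the gradient along lines. Such a bound holds for convex and definable functions that are bounded below and have a uniformly continuous gradient. For $C^\infty$ functions with a bounded level set, the algorithm finds a gradient of norm below $\eps$ in at most $\eps^{-1-o(1)}$ iterations, and the exponent $1$ is exact for $\rho<\frac13$. No restart or angle condition is used, and the upper bounds extend to the methods of Remark \ref{rem:other}.

The rates concern the smallest gradient found so far, and their constants depend on $f$ and on the dimension. The lower bounds concern the worst choice of admissible step sizes. We do not claim that the exponents in Theorem \ref{thm:poly} and Theorem \ref{thm:rate}(1) are optimal.

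\end{document}
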